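# On Estimating the Matching Number of a Sparse Random Graph with Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that small monotone circuits are essentially no better than a constant guess at estimating the size of a maximum matching in a sparse random graph. Fix $c>0$ and $\beta<4/3$. A monotone circuit of size $\exp((\ln n)^\beta)$ and arbitrary depth, which gives its answer in unary, comes within $\Delta$ of the matching number of $G(n,c/n)$ with probability at most $(\Delta+1)n^{-1/2+o(1)}$. For $\Delta\le\sqrt n$ a suitable constant already achieves $\Omega((\Delta+1)n^{-1/2})$. This is an average-case counterpart, under a product distribution, of Razborov's superpolynomial lower bound for matching. It also gives an unconditional lower bound for learning with monotone circuits as hypotheses under any constant-bounded product distribution.

## 1 Introduction

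A monotone circuit is a Boolean circuit with AND and OR gates and no negations. The matching number $\nu(G)$ is the largest number of disjoint edges in a graph $G$. It is monotone and computable in polynomial time, but in 1985 Razborov [18] proved that monotone circuits need superpolynomial size to compute it on every graph. In learning theory the relevant question is a different one, since a hypothesis need only be correct on most inputs. This paper shows that matching remains hard for monotone circuits when the edges are drawn independently.

### 1.1 Previous Work

Bshouty and Tamon [5] and Servedio [21] gave Fourier-based algorithms for learning monotone functions under product distributions. These algorithms exploit the monotonicity of the target, but their hypotheses are not monotone circuits. Servedio's algorithm also handles certain small constant-depth circuits which compute monotone functions using negations. He observes that this is a larger class than its negation-free counterpart, by results of Okol'nishnikova [15] and Ajtai and Gurevich [1]. That observation concerns exact computation. It leads one to ask which of the classical separations between monotone functions and monotone circuits persist under a product distribution.

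For matching the worst case is well studied. After Razborov's $n^{\Omega(\log n)}$ bound, Raz and Wigderson [17] proved a $2^{\Omega(n)}$ bound for monotone formulas, and Cavalar et al. [6] proved a $2^{n^{1/3-o(1)}}$ bound for monotone circuits. These proofs use highly structured graphs. Under $G(n,p)$ the perfect matching function is easy, since it is well approximated by the absence of isolated vertices.

Less is known under product distributions. Rossman [19] proved a lower bound for monotone circuits which detect cliques at two different edge densities. In [20] he obtained correlation bounds under a single product distribution against monotone circuits of logarithmic depth, for a function which has small monotone circuits of larger depth. Blais et al. [4] showed that negations help DNF formulas approximate monotone functions. We know of no earlier superpolynomial monotone circuit lower bound for matching under a product distribution.

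### 1.2 Our Results

Fix $c>0$ and $\beta<4/3$, and let $C$ be a monotone circuit of size at most $\exp((\ln n)^\beta)$ which outputs a number in unary. We prove (Theorem 2) that for every $\Delta\ge0$,
$$\Pr_{G\sim G(n,c/n)}\big[\,|C(G)-\nu(G)|\le\Delta\,\big]\le(\Delta+1)\,n^{-1/2+o(1)}.$$
Since $\nu(G)$ is usually within $O(\sqrt n)$ of its mean, this probability bound is optimal up to the factor $n^{o(1)}$ for $\Delta\le\sqrt n$. The result includes the case $c<1$, where the graph is nearly a forest and has only small components.

The proof rests on the fact that an isolated edge and an isolated star each contribute one to $\nu$. Both are common in $G(n,c/n)$ if the star has $\ell\le(\ln n)^{1-\Omega(1)}$ leaves. Exchanging some isolated edges for fewer stars therefore lowers $\nu$ and leaves the graph typical. We show that a small monotone circuit cannot noticeably lower its estimate in response.

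The usual approximation method replaces a robust sunflower by its core [7, 19]. Here that step is too costly. A set of edges which the isolated edges hit with constant probability is missed by the stars with probability at least $\exp(-O(\ell))=n^{-o(1)}$, an error which we cannot afford at even polynomially many gates. Instead we show that nearly every such failure is explained by a missed set from a short list. Our approximators branch on this list and continue for about $\ell^{1/3}$ rounds, which brings the error down to about $\exp(-\ell^{4/3})$. They are shallow enough for the restriction lemma of Linial, Mansour and Nisan [14] to apply.

Section 2 gives definitions and the facts we use. Section 3 proves a lower bound for separating matchings from unions of stars, and Section 4 transfers it to random graphs. Section 5 gives the consequence for learning.

## 2 Preliminaries

We identify a graph with its edge set. Circuits may use constants. They have fanin two unless stated otherwise, and their size is the number of gates.

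### 2.1 The Model

A *monotone estimator* on $n$-vertex graphs is a monotone circuit $C$ with one input for each possible edge and at most $n$ outputs. Its estimate $C(G)$ is the number of outputs equal to 1. By a sorting network, each predicate $C(G)\ge\theta$ has a monotone circuit with $O(n^2)$ further gates.

A product distribution on $\{0,1\}^N$ is *constant-bounded* if all its means lie in $[c_0,1-c_0]$ for a constant $c_0>0$. A *random set of density $q$* contains each element independently with probability $q$.

### 2.2 Some Useful Facts

We use Harris's inequality [12]: under a product measure, an increasing event and a decreasing event are nonpositively correlated. We also use the following four results.

**Fact 1 (Linial et al. [14], Lemma 2).** *Let $f$ have a layered unbounded fanin circuit of depth $D$ and size $S$. Leave each variable free with probability $10^{-D}k^{1-D}$ and fix the others uniformly. The restricted function has degree greater than $k$ with probability at most $S2^{-k}$.*

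**Fact 2 (Park and Pham [16]).** *Let $\mathcal F$ be a family of sets of size at most $k$, where $k\ge2$. Suppose that $\sum_{J\in\mathcal G}q^{|J|}>1/2$ for every family $\mathcal G$ such that each member of $\mathcal F$ contains a member of $\mathcal G$. Then a random set of density $\min(1,C_*q\ln k)$ contains a member of $\mathcal F$ with probability at least $1/2$, where $C_*$ is an absolute constant.*

**Fact 3 (Frankl's random walk bound; see [9]).** *Suppose any two members of a family, not necessarily distinct, share at least $k$ elements. Then a random set of density $\alpha<1/2$ belongs to the family with probability at most $(\alpha/(1-\alpha))^k$.*

**Fact 4 (Freedman [10], applied to edge exposure).** *If $Z(G)$ changes by at most 2 when an edge is added or deleted, then under $G(n,q)$ we have $\Pr[|Z-\mathbf EZ|\ge u]\le2\exp(-u^2/(4qn^2+2u))$.*

## 3 Separating Matchings from Stars

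An *$\ell$-star* is a copy of $K_{1,\ell}$. Fix $0<a<1/3$, let $\ell$ be sufficiently large, and set
$$\Lambda=\lceil\ell^a\rceil,\qquad K=10\,\ell^{8\Lambda},\qquad h=K^3,\qquad d=\lceil\ell\Lambda/\ln^3\ell\rceil,$$
$$s=2d\ln\ell,\qquad K'=C_0K\ln\ell,\qquad L=2\ln(2h^2)=\Theta(\Lambda\ln\ell).$$
The absolute constant $C_0$ is chosen in Lemma 3. In this section graphs are subsets of the edge set $X$ of $K_{h,h}$, and we write $\delta(Z)=|Z|/h^2$ for $Z\subseteq X$.

### 3.1 Two Distributions

A *random star* has a uniform center among the $2h$ vertices, joined to $\ell$ independent uniform vertices on the other side. Each of its $\ell$ edges is uniform in $X$.

Let $\mathcal E(\kappa)$ be the union of a Poisson($\kappa$) number of independent uniform edges. Define $\mathcal S(\kappa)$ in the same way from random stars. Under independent unions the parameters add. The graph $\mathcal E(K)$ is a random set of density $p=1-\exp(-K/h^2)\ge K/2h^2$.

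The number of stars of $\mathcal S(K/2)$ through a given edge is Poisson with mean at most $K\ell/2h^2\le\ell p$. No star contains two disjoint edges, so for disjoint edges these numbers are independent. Hence every matching $I$ satisfies
$$\Pr_{y\sim\mathcal S(K/2)}[I\subseteq y]\le(\ell p)^{|I|}.\tag{1}$$

**Lemma 1.** *Let $\gamma=1/(2\ell^2)$. If $\delta(Z)\le\gamma$, then a random star meets $Z$ with probability at least $\ell\,\delta(Z)/8$.*

*Proof.* Call a vertex *high* if its degree in $Z$ exceeds $h/\ell$, and *low* otherwise. Each side has at most $\delta(Z)\ell h$ high vertices. So at most $\delta(Z)^2\ell^2h^2\le|Z|/2$ edges join two high vertices, and the degrees of the low vertices sum to at least $|Z|/2$. A star centered at a low vertex of degree $k$ meets $Z$ with probability $1-(1-k/h)^\ell\ge\ell k/2h$. Averaging over the $2h$ centers gives the bound. ∎

### 3.2 Shallow Circuits

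Call a function *shallow* if it has an unbounded fanin monotone circuit of depth at most $3\Lambda+1$ and size at most $2^{\ell^2/4}$. Restrictions of shallow functions are shallow. The next lemma says that for such a function one star is worth at least $\ell/8$ edges.

**Lemma 2.** *If $\psi$ is shallow and $K/4\le\kappa\le K$, then*
$$\Pr_{y\sim\mathcal S(\kappa)}[\psi(y)=0]\le\Pr_{x\sim\mathcal E(\kappa\ell/8)}[\psi(x)=0]+\exp(-s).$$

*Proof.* For $t\in[0,1]$ let $y_t$ be the union of independent samples of $\mathcal S(t\kappa)$ and $\mathcal E((1-t)\kappa\ell/8)$. We refer to the sampled stars and edges as *objects*; their total rate is at least $\kappa$. When $\psi(y)=0$, let $Z(y)=\{e:\psi(y\cup e)=1\}$. Call $y$ *bad* if $\psi(y)=0$ and $\delta(Z(y))>\gamma$.

We first bound the probability that $y_t$ is bad. Generate $y_t$ by sampling objects at twice the rate and keeping each according to a fair coin. Given the list of objects, each edge variable is an OR of coins. Thus $\psi(y_t)$ is a function of the coins with a layered circuit of depth $D=3\Lambda+3$ and size at most $2^{\ell^2/3}$. Declare each coin free with probability $\rho=10^{-D}\ell^{2(1-D)}\ge\ell^{-7\Lambda}$.

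The discarded objects are independent of $y_t$. So, given a bad $y_t$, the number of discarded objects which meet $Z(y_t)$ and have a free coin is Poisson with mean at least $\rho\gamma\kappa\ge4\ell^2$. It exceeds $\ell^2$ with probability at least $1/2$. With all other coins at their actual values, the circuit computes the OR of these coins, so in this event the restricted function has degree greater than $\ell^2$. Fact 1 gives
$$\Pr[y_t\text{ is bad}]\le2\cdot2^{\ell^2/3-\ell^2}.$$

Now let $F(t)=\Pr[\psi(y_t)=0]$, and let $\sigma$ be a random star. Differentiating in the two Poisson rates gives
$$F'(t)=\kappa\,\mathbf E\Big[\mathbf 1_{\psi(y_t)=0}\Big(\tfrac\ell8\,\delta(Z(y_t))-\Pr_\sigma[\psi(y_t\cup\sigma)=1]\Big)\Big].$$
By Lemma 1 the integrand is nonpositive unless $y_t$ is bad. Hence $F'(t)\le K\ell\Pr[y_t\text{ is bad}]\le\exp(-s)$, because $s$ and $\ln K$ are $o(\ell^2)$. Integrating over $t$ proves the lemma. ∎

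### 3.3 Covering the Accepted Inputs

Call a monotone function $\psi$ *heavy* if $\Pr_{w\sim\mathcal E(K')}[\psi(w)=1]\ge1/2$. Write $\psi_J(w)=\psi(J\cup w)$.

The greedy procedure below is the spread approximation of Kupavskii and Zakharov [13], which builds on [2]. We combine it with Fact 3 so that Fact 2 costs a factor of $\ln d$ rather than $\ln K$. This saving is essential for us.

**Lemma 3.** *Let $\psi$ be monotone and independent of the edges in $Q\subseteq X$. There is a family $\mathcal J$ of subsets of $X\setminus Q$ such that*

1. *$\sum_{J\in\mathcal J}(2p)^{|J|}\le d+1$;*
2. *$\Pr_{x\sim\mathcal E(K)}[\psi(x)=1\text{ and }x\text{ contains no member of }\mathcal J]\le2^{-d}$;*
3. *$\psi_J$ is heavy for every $J\in\mathcal J$.*

*Proof.* Delete $Q$ from the ground set, and let $\mu$ be the product measure of density $p$. Start with $A=\psi^{-1}(1)$. While $\mu(A)>2^{-d}$, choose a maximal set $J$ with
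$$\mu(J\subseteq x\mid x\in A)\ge(2p)^{|J|}.$$
Such a set exists because the empty set qualifies. Add $J$ to $\mathcal J$ and remove all supersets of $J$ from $A$.

Property 2 holds when the procedure stops. Each step multiplies $\mu(A)$ by at most $\exp(-(2p)^{|J|})$. So all steps but the last contribute at most $d$ to the sum in property 1, and the last contributes at most 1.

For property 3, fix a step and delete $J$ from the ground set. Let $\lambda$ be the law of $x\setminus J$ given $J\subseteq x\in A$, and let $U=\psi_J^{-1}(1)$. Then $\lambda$ is supported on $U$, and it is the product measure conditioned on an event of probability at least $2^{-d}$. By maximality of $J$,
$$\Pr_{x\sim\lambda}[J'\subseteq x]\le(2p)^{|J'|}\quad\text{for all }J'.\tag{2}$$

Say that $x$ *completes* $w$ if some $F\subseteq x$ with $|F|<2d$ has $F\cup w\in U$. Take independent $x\sim\mathcal E(K)$ and $w\sim\mathcal E(3K)$ on the present ground set, and condition on $V=x\cup w$. Then $x$ is a random subset of $V$ of density $p/(1-(1-p)^4)\le1/3$. If $x\in U$ does not complete $w$, then $x$ belongs to
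$$\{x'\subseteq V:\ x'\in U\text{ and }|x'\cap u|\ge2d\text{ for all }u\in U\text{ with }u\subseteq V\},$$
since otherwise $F=x\cap u$ would work for some $u$. Any two members of this family share $2d$ elements, so by Fact 3 this event has probability at most $4^{-d}$. It follows that $x\sim\lambda$ fails to complete an independent $w$ with probability at most $2^{-d}\le0.01$.

Thus, with probability at least $0.98$, the set $w$ is completed by more than half of $\lambda$. For such a $w$, inequality (2) shows that $\{F:|F|<2d,\ F\cup w\in U\}$ satisfies the hypothesis of Fact 2 with $q=2p$. Since $\ln(2d)\le2\ln\ell$, two further samples of $\mathcal E(O(K\ln\ell))$ together contain such an $F$ with probability at least $3/4$. As $0.98\cdot3/4>1/2$, property 3 holds for a large enough $C_0$. ∎

### 3.4 Covering the Rejected Inputs

We next show that when a heavy shallow function rejects a union of random stars, the stars almost always miss one of a few large sets. The first step applies to any heavy function. For $m>0$, call $y$ *$m$-robust* if
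$$\Pr_{u\sim\mathcal E(LK')}[\psi(y\cup u)=0]\ge\exp(-m).$$

**Lemma 4.** *Let $\psi$ be heavy. There are at most $M_0=3h^2\exp(4m)$ sets $Z$ such that every $m$-robust graph is disjoint from one of them. Each has $\delta(Z)\ge1/(4K')$ and consists of edges on which $\psi$ depends.*

*Proof.* It suffices to find, for any distribution $\lambda$ on $m$-robust graphs, one such set which $y\sim\lambda$ misses with probability at least $\exp(-4m)/2$. There are at most $2^{h^2}$ graphs, so applying this repeatedly to the uniform distribution on the uncovered ones gives the lemma.

For $t\in[0,1]$ and $w\subseteq X$, define
$$g_t(w)=\Pr_{y\sim\lambda,\ u\sim\mathcal E((1-t)LK')}[\psi(y\cup w\cup u)=0],\qquad \Phi_t(w)=\max\{0,\,4m+\ln g_t(w)\}.$$
Let $F(t)=\mathbf E_{w\sim\mathcal E(tK')}\Phi_t(w)$, a Lipschitz function of $t$. Robustness gives $F(0)\ge3m$. Since $g_1(w)=0$ whenever $\psi(w)=1$, heaviness gives $F(1)\le2m$. Hence at some point $t$ where all these functions are differentiable,
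$$F'(t)=\mathbf E_w\Big[\partial_t\Phi_t(w)+K'\,\mathbf E_e\big(\Phi_t(w\cup e)-\Phi_t(w)\big)\Big]\le-m,\tag{3}$$
where $e$ is a uniform edge.

If $g_t(w)\le\exp(-4m)$, the bracket in (3) is nonnegative. Otherwise set
$$r_e=g_t(w\cup e)/g_t(w)\in[0,1],\qquad Z_w=\{e:r_e<1/(2h^2)\}.$$
Then $\partial_t\Phi_t(w)=LK'\,\mathbf E_e(1-r_e)$ and $\Phi_t(w\cup e)-\Phi_t(w)\ge\max\{\ln r_e,-4m\}$. By concavity, $\ln r\ge-L(1-r)$ for $1/(2h^2)\le r\le1$. So the bracket is at least $-4mK'\delta(Z_w)$.

By (3), there is therefore a $w$ with $g_t(w)>\exp(-4m)$ and $\delta(Z_w)\ge1/(4K')$. The function $\psi$ depends on each $e\in Z_w$, because $r_e<1$. Finally, the probability that both $e\in y$ and $\psi(y\cup w\cup u)=0$ is at most $g_t(w\cup e)$. Therefore
$$\Pr_{y\sim\lambda}[y\cap Z_w=\emptyset]\ge g_t(w)-\sum_{e\in Z_w}g_t(w\cup e)\ge g_t(w)/2.\qquad∎$$

**Lemma 5.** *Let $\psi$ be heavy and shallow. There is a family $\mathcal Z$ of at most $M=\exp(O(\Lambda^3\ln\ell))$ sets such that*
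$$\Pr_{y\sim\mathcal S(K/2)}[\psi(y)=0\text{ and }y\text{ meets every }Z\in\mathcal Z]\le4\exp(-s).$$
*Each $Z\in\mathcal Z$ has $\delta(Z)\ge1/(6K')$ and consists of edges on which $\psi$ depends.*

*Proof.* Let $R=\lfloor K\ell/(32LK')\rfloor=\Theta(\ell/(\Lambda\ln^2\ell))$ and $m=s/R=\Theta(\Lambda^2)$. Take the sets of Lemma 4, for which $\ln M_0=O(\Lambda^2)$.

Split the stars of $y$ by fair coins into independent samples $y_1,y_2\sim\mathcal S(K/4)$. Suppose $y_1$ is not $m$-robust. A sample of $\mathcal E(K\ell/32)$ contains $R$ independent samples of $\mathcal E(LK')$, so Lemma 2 applied to $\psi_{y_1}$ gives
$$\Pr_{y_2}[\psi(y_1\cup y_2)=0]\le\exp(-mR)+\exp(-s)=2\exp(-s).$$
By Markov's inequality, outside an event of probability $4\exp(-s)$ the stars of $y$ have the following property: if $\psi(y)=0$, then $y_1$ is $m$-robust with probability at least $1/2$ over the coins.

In that case $y_1$ misses some fixed set $Z$ from Lemma 4 with probability at least $1/(2M_0)$. So at most $k=\lfloor\log_2(2M_0)\rfloor$ stars of $y$ meet $Z$. Removing from $Z$ all edges at the centers of these stars leaves a set which $y$ misses.

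Let $\mathcal Z$ consist of all sets obtained from a set of Lemma 4 by removing the edges at up to $k$ vertices. Then $|\mathcal Z|\le M_0(2h+1)^k=\exp(O(\Lambda^3\ln\ell))$, and the loss in density is at most $k/h\le1/(12K')$. ∎

### 3.5 The Approximators

An *approximator* is an unbounded fanin monotone circuit of depth at most $3\Lambda$ and size at most $2^{\ell^2/5}$. The AND or OR of two approximators is shallow.

**Lemma 6.** *For every shallow $\varphi$ there is an approximator $T$ such that*
$$\Pr_{x\sim\mathcal E(K)}[x\text{ is a matching},\ \varphi(x)=1,\ T(x)=0]\le2^{-d/2},$$
$$\Pr_{y\sim\mathcal S(K/2)}[\varphi(y)=0,\ T(y)=1]\le2^{-d/2}.$$

*Proof.* We build a tree with levels $0,\dots,\Lambda$. A node is labeled $(I,Y)$, where $I$ is a matching of at most $d$ edges and $Y\subseteq X\setminus I$. The root is $(\emptyset,\emptyset)$.

At a node of level less than $\Lambda$, let $\psi(w)=\varphi((w\setminus Y)\cup I)$, and take $\mathcal J$ from Lemma 3 with $Q=I\cup Y$. Call $J\in\mathcal J$ *admissible* if $I\cup J$ is a matching of at most $d$ edges. For each admissible $J$, apply Lemma 5 to $\psi_J$. Then *trim* the resulting sets by deleting all edges which touch a vertex of $I\cup J$, and call the trimmed family $\mathcal Z_J$. The node has a child $(I\cup J,Y\cup Z)$ for each admissible $J$ and each $Z\in\mathcal Z_J$.

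Trimming costs density at most $2d/h$, so $\delta(Z)\ge1/(8K')$. Also $Z$ is disjoint from $Y$, because $\psi_J$ does not depend on $Y$. Hence at level $\Lambda$,
$$\delta(Y)\ge\Lambda/(8K').\tag{4}$$

Set $T_{I,Y}=1$ at level $\Lambda$. At other nodes set
$$T_{I,Y}(x)=\bigvee_{J\text{ admissible}}\Big(\bigwedge_{e\in J}x_e\ \wedge\bigwedge_{Z\in\mathcal Z_J}\Big(\bigvee_{e\in Z}x_e\ \vee\ T_{I\cup J,Y\cup Z}(x)\Big)\Big).$$
Let $T$ be the circuit at the root. Its depth is at most $3\Lambda$.

*Size.* Give each node weight $(2p)^{|I|}$. Give each pair consisting of a node and one of its sets $J\in\mathcal J$ weight $(2p)^{|I\cup J|}$. By Lemma 3, the total weight satisfies
$$W\le2(\Lambda+1)\big((d+1)M\big)^\Lambda=\exp(O(\Lambda^4\ln\ell))\le2^{d/4},$$
where the last step uses $a<1/3$. Each node and each admissible pair has weight at least $h^{-2d}$. So $T$ has at most $2Wh^{2d}=\exp(O(\ell\Lambda^2))\le2^{\ell^2/5}$ gates.

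*Error on matchings.* Let $x$ be a matching with $\varphi(x)=1$ and $T(x)=0$. Descend from the root, maintaining $I\subseteq x$, $x\cap Y=\emptyset$ and $T_{I,Y}(x)=0$. We can continue whenever $x$ contains an admissible $J$, and we cannot reach level $\Lambda$. So we stop at a node where $\psi(x)=1$ and one of two events holds.

- The graph $x$ contains $I$ but no member of $\mathcal J$. Neither $\psi$ nor $\mathcal J$ involves $I$, so for a fixed node this has probability at most $2^{-d}p^{|I|}$.
- The graph $x$ contains $I\cup J$ for some $J\in\mathcal J$ with $|I\cup J|>d$. For a fixed pair this has probability $p^{|I\cup J|}\le2^{-d}(2p)^{|I\cup J|}$.

The total is at most $2^{-d}W\le2^{-d/2}$.

*Error on stars.* Let $\varphi(y)=0$ and $T(y)=1$. Descend as far as possible, maintaining $I\subseteq y$, $y\cap Y=\emptyset$ and $T_{I,Y}(y)=1$.

Suppose we reach level $\Lambda$. By (4) and Lemma 1, applied to a subset of $Y$ if necessary,
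$$\Pr[y\cap Y=\emptyset]\le\exp\Big(-\frac K2\cdot\frac\ell8\cdot\frac\Lambda{8K'}\Big)=\exp\Big(-\frac{\ell\Lambda}{128\,C_0\ln\ell}\Big)\le\exp(-s).$$
By (1) and Harris's inequality, we reach a fixed such node with probability at most $(\ell p)^{|I|}\exp(-s)$.

Otherwise we stop at a node with an admissible $J$ such that $I\cup J\subseteq y$ and $y$ meets every member of $\mathcal Z_J$. Let $y'$ be the union of the stars not centered at a vertex of $I\cup J$. Then $\psi_J(y')\le\varphi(y)=0$. The other stars miss all trimmed sets, so $y'$ meets every set supplied by Lemma 5.

The graph $y'$ is independent of the event $I\cup J\subseteq y$. Its law is $\mathcal S(K/2)$ conditioned on having no center at a vertex of $I\cup J$, an event of probability at least $1/2$. So by (1) and Lemma 5, a fixed pair contributes at most $8(\ell p)^{|I\cup J|}\exp(-s)$.

The total over both cases is at most $8\ell^dW\exp(-s)=8W\ell^{-d}\le2^{-d/2}$. ∎

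### 3.6 The Lower Bound

Suppose a monotone circuit $B$ of size at most $2^{d/4}$ accepts every matching with at least $0.9K$ edges and rejects every union of at most $0.6K$ vertex-disjoint $\ell$-stars. Variables and constants are their own approximators. At each gate, apply Lemma 6 to the AND or OR of the approximators of its inputs. Let $T$ be the approximator at the output.

Since $(K\ell)^2=o(h)$, with probability $1-o(1)$ the graph $x\sim\mathcal E(K)$ is a matching with at least $0.9K$ edges. Likewise, with probability $1-o(1)$ the graph $y\sim\mathcal S(K/2)$ is a union of at most $0.6K$ vertex-disjoint $\ell$-stars. A union bound over the gates shows that $T(x)\ge B(x)$ and $T(y)\le B(y)$ with probability $1-o(1)$.

Thus $\Pr[T(x)=0]=o(1)$ and $\Pr[T(y)=0]=1-o(1)$. Since $K\ell/16\ge K$, this contradicts Lemma 2 with $\kappa=K/2$. We have proved:

**Theorem 1.** *Fix $0<a<1/3$, let $\ell$ be sufficiently large, and let $K,h,d$ be as above. Suppose a monotone circuit on the edges of $K_{h,h}$ accepts all matchings with at least $0.9K$ edges and rejects all unions of at most $0.6K$ vertex-disjoint $\ell$-stars. Then its size exceeds $2^{d/4}=\exp(\Omega(\ell^{1+a}/\ln^3\ell))$.*

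## 4 Sparse Random Graphs

Fix $c>0$ and $\beta<4/3$; we may assume $\beta>1$. Choose $a<1/3$ and $\eta<1$ with $\eta(1+a)>\beta$. Use the parameters of Section 3 with $\ell=\lfloor(\ln n)^\eta\rfloor$. Then $K$, $h$ and $\ell^\ell$ are all $n^{o(1)}$, while $d=\omega((\ln n)^\beta)$. Let $q=c/n$, and write $P$ for the law of $G(n,q)$.

### 4.1 Ruling Out a Small Advantage

On a set of $2h$ vertices, let $x^*$ be a uniform matching with $0.9K$ edges, and let $y^*$ be a uniform union of $0.6K$ vertex-disjoint $\ell$-stars.

**Lemma 7.** *Every monotone circuit $B$ of size at most $2\exp((\ln n)^\beta)$ on these graphs satisfies*
$$\Pr[B(x^*)=1]\le\Pr[B(y^*)=1]+1/n.$$

*Proof.* Suppose not. Each of the two distributions is uniform on one orbit of the vertex permutations. Take $n^3$ copies of $B$ under independent random permutations. Accept if the fraction of accepting copies exceeds the midpoint of the two acceptance probabilities.

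By Hoeffding's inequality, a fixed graph in either orbit is misclassified with probability at most $\exp(-n/2)$. There are only $\exp(n^{o(1)})$ graphs on $2h$ vertices, so some choice of permutations classifies both orbits correctly.

The resulting monotone circuit has size $\exp(O((\ln n)^\beta))<2^{d/4}$. By monotonicity it also accepts larger matchings and rejects unions of fewer stars. Restricting it to $K_{h,h}$ contradicts Theorem 1. ∎

### 4.2 Adding Components

Let $H$ be a single vertex, an edge or an $\ell$-star, and let $v$ be its number of vertices. Let $N_H(G)$ count the components of $G$ isomorphic to $H$. Write $\zeta=n(1-q)^n=\Theta(n)$, and write $(i)_v$ for the falling factorial. Then
$$\mathbf EN_H=\frac{(n)_v}{\mathrm{aut}(H)}\,q^{v-1}(1-q)^{v(n-v)+\binom v2-v+1}=\big(1+O(v^2/n)\big)\frac{\zeta^vq^{v-1}}{\mathrm{aut}(H)}=n^{1-o(1)}.\tag{5}$$
Call $G$ *typical* if all three counts are within $\sqrt n\ln n$ of their means. By Fact 4, this fails with probability $n^{-\omega(1)}$.

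**Lemma 8.** *Fix $\tau>0$ and a sequence of $k\le n^{1/2-\tau}$ graphs, each an edge or an $\ell$-star. Draw $G\sim P$ and add copies of these graphs in turn, placing each uniformly on the vertices which are still isolated (abort if too few remain). Every typical graph $G'$ is produced with probability at least $P(G')/2$. Every initial graph which can produce it has $\Omega(n)$ isolated vertices.*

*Proof.* We count the histories which end in $G'$ by undoing the steps. Consider a step which adds $H$ to a graph with $i$ isolated vertices. It can be undone in $N_H$ ways, where $N_H$ is the count just after the step. A specified copy of $H$ is chosen with probability $\mathrm{aut}(H)/(i)_v$. Removing the copy multiplies the $P$-probability of the graph by $((1-q)/q)^{v-1}$.

The probability of producing $G'$ is therefore $P(G')$ times the product, over all steps, of
$$N_H\cdot\frac{\mathrm{aut}(H)}{(i)_v}\cdot\Big(\frac{1-q}q\Big)^{v-1}.$$
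Along any history, the three counts differ from those of $G'$ by at most $k(\ell+1)\le\sqrt n$. So $i/\zeta$ and $N_H/\mathbf EN_H$ are both $1\pm n^{-1/2+o(1)}$. By (5), each factor is $1\pm n^{-1/2+o(1)}$, and the product is $1-o(1)$. The last assertion follows from the estimate for $i$. ∎

### 4.3 Estimating the Matching Number

**Theorem 2.** *Fix $c>0$, $\beta<4/3$ and $\epsilon>0$, and let $n$ be sufficiently large. For every monotone estimator $C$ of size at most $\exp((\ln n)^\beta)$ and every integer $z$,*
$$\Pr_{G\sim G(n,c/n)}[C(G)=\nu(G)+z]\le n^{-1/2+\epsilon}.$$
*In particular, $\Pr[\,|C(G)-\nu(G)|\le\Delta\,]\le(2\Delta+1)n^{-1/2+\epsilon}$ for all $\Delta\ge0$.*

*Proof.* We may assume $\epsilon<1/2$. Let $r=\lfloor n^{1/2-\epsilon/2}\rfloor$, so that $2hr=o(n)$. Draw $G\sim P$, and abort if it has fewer than $2hr$ isolated vertices. Otherwise choose $r$ disjoint random blocks of $2h$ isolated vertices.

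For $0\le j\le r$, form $G_j$ by placing independent copies of $x^*$ in the first $j$ blocks and of $y^*$ in the others. The numbers
$$\theta_j=\nu(G_j)+z=\nu(G)+0.6Kr+0.3Kj+z$$
depend only on $G$ and $j$, and they increase strictly with $j$.

Condition on $G$ and the blocks, and let $P_j=\Pr[C(G_j)\ge\theta_j]$. For $j<r$, fix the contents of every block except block $j+1$ and apply Lemma 7 to the predicate $C\ge\theta_{j+1}$. Averaging gives $P_{j+1}\le\Pr[C(G_j)\ge\theta_{j+1}]+1/n$. Hence
$$\Pr[C(G_j)=\theta_j]\le P_j-\Pr[C(G_j)\ge\theta_{j+1}]\le P_j-P_{j+1}+1/n.$$
These bounds sum to at most 2 over $j<r$. Removing the conditioning, we find a fixed $j$ for which the probability of not aborting and having $C(G_j)=\nu(G_j)+z$ is at most $2/r$.

The graph $G_j$ is obtained by placing at most $Kr\le n^{1/2-\epsilon/4}$ disjoint edges and stars uniformly on the isolated vertices of $G$. By Lemma 8, it equals each typical $G'$ with probability at least $P(G')/2$. Therefore
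$$\Pr_{G\sim P}[C(G)=\nu(G)+z]\le4/r+n^{-\omega(1)}\le n^{-1/2+\epsilon}.\qquad∎$$

By Fact 4, $\nu(G)$ lies in a fixed interval of length $O(\sqrt n)$ with probability at least $3/4$. So for $\Delta\le\sqrt n$, some constant is within $\Delta$ of $\nu(G)$ with probability $\Omega((\Delta+1)/\sqrt n)$. The exponent $-1/2$ in Theorem 2 thus cannot be improved.

The proof uses only that $\nu$ is an integer, is additive over components, and equals 0 on a vertex and 1 on edges and stars. It therefore applies equally to the minimum size of a vertex cover.

## 5 Learning under Product Distributions

**Corollary 1.** *Fix $\beta<4/3$ and $\epsilon>0$. Let $\mathcal D$ be a constant-bounded product distribution on $\{0,1\}^N$, with $N$ sufficiently large. There is a monotone function $f$, depending on $\mathcal D$ and computed by a polynomial-size circuit with negations, such that every monotone circuit of size at most $\exp((\ln N)^\beta)$ has error at least $N^{-\epsilon}$ on $f$ under $\mathcal D$.*

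*Proof.* Assume $\epsilon\le1/2$ and $\beta>1$. Let $n=\lfloor N^{1/3}\rfloor$, $G\sim G(n,1/n)$ and $\nu_0=\lfloor\mathbf E\nu(G)\rfloor$. Choose $k$ with $2^k=\Theta(\sqrt n)$ so that $|\nu(G)-\nu_0|<2^{k-1}$ with probability at least $3/4$. For a uniform $k$-bit number $b$, let $f_0(G,b)=1$ if $\nu(G)+b\ge\nu_0+2^{k-1}$. This function is monotone and computable in polynomial time [8].

When $|\nu(G)-\nu_0|<2^{k-1}$, exactly $\nu(G)-\nu_0+2^{k-1}$ values of $b$ satisfy $f_0$. Given a monotone circuit $B(G,b)$ of the stated size, form the estimator whose outputs are $B(G,b)$ for all $b$. Apply Theorem 2 with a slightly larger $\beta$ and with $\epsilon/4$. With probability $1-o(1)$, the estimate differs from $\nu(G)-\nu_0+2^{k-1}$ by more than $n^{1/2-\epsilon/2}$. Hence $B$ has error $\Omega(n^{-\epsilon/2})\ge2N^{-\epsilon}$ on $f_0$.

Now give each input of $f_0$ its own block of $O(\log n)$ coordinates, long enough that every assignment to the block has $\mathcal D$-probability at most $n^{-4}$. A suitable threshold on the binary value of the block is an increasing event whose probability is within $n^{-4}$ of that input's mean. Let $f$ be $f_0$ applied to these events.

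By Harris's inequality and Strassen's coupling theorem [22], the laws of a block conditioned on its event failing and holding have a coupling $(u^0,u^1)$ with $u^0\le u^1$ coordinatewise. Given a monotone circuit for $f$, replace each block by $u^0\vee(\xi\wedge u^1)$, where $\xi$ is the corresponding input of $f_0$. Every coordinate becomes a constant or $\xi$. Some fixed choice of the pairs then gives a monotone circuit for $f_0$ of no greater size, whose error is larger by at most $O(n^{-2})\le N^{-\epsilon}$. ∎

Consequently, under $\mathcal D$, no algorithm whose hypotheses are monotone circuits can learn a class containing these functions in time polynomial in $N$ and the inverse error. This holds even with membership queries.

## 6 Open Questions

The probability bound in Theorem 2 is essentially tight, but the size bound is only quasipolynomial. We expect that size $\exp(n^{\Omega(1)})$ is needed to compute $\nu(G(n,c/n))$ with constant probability. Our method does not reach this, since its strength is tied to the number of leaves in a star.

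It would also be interesting to know whether small monotone circuits must have constant error in deciding whether $\nu(G)$ exceeds its median. Finally, our results concern the form of the hypothesis. They do not settle the question from [21] of learning polynomial-size monotone DNF with unrestricted hypotheses; see [11] for a recent statistical query lower bound for that problem.
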